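# An Asymptotically Exact Sum-Matched Sampler for Binary Matrices with Given Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-matched algorithm moves an ability until a simulated response pattern has the observed score. This paper matches the scores of all students and all items at once and finds the distribution of the simulated responses. For comparable dimensions and fitted probabilities, an explicit correction makes it converge in total variation to the exact conditional distribution, at every density from permutation matrices to dense tables. Without the correction, the limiting distance has a closed form. As a consequence, Gumbel matching with bounded weights is an asymptotically exact sampler for permutations.

## 1 Introduction

Conditional inference in the Rasch model calls for draws from

$$\mu_b(y)\propto\exp\langle b,y\rangle,\qquad y\in\Omega, \tag{1}$$

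where $\Omega$ is the set of binary $m\times n$ matrices with given row and column sums, and $\langle b,y\rangle=\sum_{ij}b_{ij}y_{ij}$. Rows are students and columns are items. The uniform distribution $\mu_0$ is the null distribution of exact tests (Besag & Clifford, 1989), and other values of $b$ describe alternatives such as differential item functioning. When all sums equal one, (1) is the Gibbs distribution on permutations, whose normalizing constant is a permanent.

The sum-matched algorithm was introduced by Marsman, Maris, Bechger and Glas (2015) and analyzed by Bechger, Maris and Marsman (2018). It draws a logistic variable for each item and selects an ability at which these variables produce the observed score. Its output is the ability, and the simulated responses serve only to compute an acceptance ratio.

We ask what happens if all sums are matched and the *responses* are kept. This amounts to solving a transportation problem with logistic costs, and an optimal matrix need not resemble a typical one. Our goal is to prove that it does: its distribution is close in total variation to $\mu_{b-c}$, for an explicit small matrix $c$. We first derive the exact distribution, then describe the algorithm and prove its accuracy. Three technical proofs are in the Appendix.

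## 2 A Lemma

The letter $i$ denotes a row, $j$ a column and $e=(i,j)$ a cell. A *line* $v$ is a row or a column. There are $N=m+n$ lines, with prescribed integer sums $r_v$. The matrices with entries in $[0,1]$ and these sums form the convex hull $\bar\Omega$ of $\Omega$. We assume that some $p\in\bar\Omega$ has all its entries in $(0,1)$.

Let the $Z_e$ be independent with distribution function $F(x)=e^x/(1+e^x)$. Let $Y$ be the almost surely unique maximizer of $\langle b-Z,y\rangle$ over $\Omega$, and call its distribution $\nu_b$.

A *potential* $\phi\in\mathbb R^N$, taken modulo constants, assigns an ability to each row and a difficulty to each column. Write $\theta_{ij}=b_{ij}+\phi_i-\phi_j$ and $F_e=F(\theta_e)$. By linear programming duality, $y\in\Omega$ is optimal if and only if, for some $\phi$,

$$Z_e\le\theta_e\ \text{ when } y_e=1,\qquad Z_e\ge\theta_e\ \text{ when } y_e=0. \tag{2}$$

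Thus $Y$ is the response matrix that $Z$ generates when the parameters are moved until every sum matches.

Regard a cell as an arc $i\to j$ if $y_e=1$ and as an arc $j\to i$ if $y_e=0$. An *$o$-tree* of $y$ is a spanning tree on the lines whose arcs all point toward the line $o$.

**Lemma 1.** *Let $o$ be an independent, uniformly chosen row. Almost surely, there is exactly one pair $(T,\phi)$ such that $T$ is an $o$-tree of $Y$ and (2) holds with equality on $T$. The density of $(Y,o,T,\phi)$ is*

$$g=\frac1m\prod_eF_e^{y_e}(1-F_e)^{1-y_e}\prod_{e\in T}|y_e-F_e|. \tag{3}$$

*Proof.* The numbers $|y_e-p_e|$ form a circulation that is positive on every arc, so the digraph of any $y\in\Omega$ is strongly connected. Give an arc the length $Z_e-b_e$ if $y_e=1$ and $b_e-Z_e$ otherwise. Then (2) says that $\phi_u-\phi_v$ is at least the length of $u\to v$, for every arc.

If this system is solvable, one solution takes $\phi_u-\phi_o$ to be the greatest length of a path from $u$ to $o$. Almost surely, equality cannot hold around a cycle of cells. The cells where this solution gives equality therefore form an $o$-tree. Conversely, a solution with equality on an $o$-tree must be this longest-path solution.

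For fixed $(y,o,T)$, the map from $(Z_e)_{e\in T}$ to $\phi$ has Jacobian $\pm1$. A cell in $T$ contributes the density $F_e(1-F_e)$. Any other cell contributes the probability $F_e^{y_e}(1-F_e)^{1-y_e}$. Their product, times $1/m$, is (3). ∎

The first product in (3) equals $e^{\langle b,y\rangle}\ell(\phi)$, where

$$\ell(\phi)=\exp\Big(\sum_ir_i\phi_i-\sum_jr_j\phi_j\Big)\Big/\prod_e(1+e^{\theta_e}).$$

Hence

$$P(Y=y\mid\phi)\propto\mu_b(y)\,\tau(y,\phi),\qquad \tau=\frac1m\sum_{o}\sum_T\prod_{e\in T}|y_e-F_e|. \tag{4}$$

To evaluate $\tau$, define for any $y\in\bar\Omega$

$$D_i=\sum_jy_{ij}(1-F_{ij}),\quad D_j=\sum_i(1-y_{ij})F_{ij},\quad A_{ij}=\frac{y_{ij}(1-F_{ij})}{D_i},\quad B_{ji}=\frac{(1-y_{ij})F_{ij}}{D_j}.$$

The matrices $A$ and $B$ are stochastic. By the directed matrix-tree theorem and a Schur complement, the $o$-trees have total weight $d_o\prod_{v\ne o}D_v$, where $d_o$ is the $o$th principal cofactor of $I-AB$. The adjugate of $I-AB$ is $\mathbf 1d^\top$. For any scale $k>0$, the matrix determinant lemma now gives

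$$\tau=\frac{\det H}{mk}\prod_vD_v,\qquad H=I-AB+z\mathbf 1^\top,\qquad z_i=\frac{k}{mD_i}. \tag{5}$$

## 3 About the Algorithm

### 3.1 The Simplest Case

Consider one student with score $r$ on items of known easiness $b_j$. Matching the score marks the $r$ smallest of the $Z_j-b_j$. Apart from the auxiliary variable for the prior, this is the pattern generated by the original algorithm. In survey sampling it is called a Pareto sample (Rosén, 1997).

The joint density of the pattern and the $r$th order statistic is the Rasch likelihood times $\sum_jy_j(1-F_j)$ (cf. Bondesson, Traat & Lundqvist, 2006). At the fitted probabilities $p_j$, this factor is proportional to

$$1-\frac{\sum_jp_j(y_j-p_j)}{\sum_jp_j(1-p_j)}.$$

On a long test, one such factor is harmless. Equation (5) has one for every line, however, and their first-order terms accumulate. This suggests the following correction.

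### 3.2 The General Case

Choose $s_i$ and $t_j$ so that $p_{ij}=F(b_{ij}+s_i+t_j)$ has the prescribed sums. This is the joint maximum likelihood fit. Put $q_e=1-p_e$ and

$$V_v=\sum_{e\in v}p_eq_e,\qquad c_{ij}=p_{ij}\Big(\frac1{V_i}+\frac1{V_j}\Big).$$

> **Algorithm 1.**
> 1. Compute $p$ and $c$, once for all draws.
> 2. Sample independent standard logistic variables $Z_e$.
> 3. Return the $y\in\Omega$ that maximizes $\langle b+c-Z,y\rangle$.

Each draw requires one minimum-cost flow, and different draws are independent. Additive row and column terms have no effect on $\Omega$, so we measure the size of the correction by

$$\sigma^2=\min_{s,t}\sum_{ij}p_{ij}q_{ij}(c_{ij}-s_i-t_j)^2. \tag{6}$$

**Example 1.** Let $b=0$. If all students have the same score, then $c_{ij}$ depends only on $j$ and $\sigma=0$.

Now let $m=n$ be a multiple of 40, and let $p$ have four equal blocks with values $\frac12,\frac14,\frac14,\frac1{10}$. The corresponding values of $nc$ are about $4.5714$, $2.9447$, $2.9447$ and $1.4414$. This gives $\sigma\approx0.0122$ for every $n$.

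## 4 Accuracy of the Algorithm when $N$ Increases

Let $\rho=\max_ep_e$ and $k=\rho N$. We call the problem *$K$-tame* if

$$\min(m,n)\ge N/K,\qquad \rho/K\le p_e\le1-1/K\quad\text{for all }e.$$

The name is borrowed from Barvinok and Hartigan (2013), but here $\rho$ may tend to zero. Every line sum has order $k$, and $1\le k\le N$. Below, $K$ is fixed, $N$ is sufficiently large, $C$ depends only on $K$, and $d_{TV}$ is total variation distance.

**Theorem 1.** *Let $\omega=N^{-1/2}+\min(\rho,k^{-1/2})$. For every $K$-tame problem and every $\gamma\in[0,1]$,*

$$d_{TV}(\nu_{b+\gamma c},\,\mu_{b+(\gamma-1)c})\le\omega\log^CN.$$

*In particular, the output of Algorithm 1 is within this distance of $\mu_b$.*

We always have $\omega\le2N^{-1/3}$. For dense tables, and for $k\le\sqrt N$, we have $\omega=O(N^{-1/2})$.

**Theorem 2.** *Let $\Phi$ be the standard normal distribution function. Uniformly over $K$-tame problems,*

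$$d_{TV}(\nu_b,\mu_b)=2\Phi(\sigma/2)-1+o(1),\qquad d_{TV}(\nu_b,\mu_b)\le\sqrt\rho\,\log^CN.$$

Since $\sigma^2=O(\rho)$, no correction is needed when the density tends to zero. For the block matrix of Example 1, the uncorrected distance tends to about $0.0049$.

**Corollary 1.** *Let $b$ be an $n\times n$ matrix with $|b_{ij}|\le K$. Add independent standard Gumbel variables to its entries, and take the permutation $\pi$ of maximum weight. Its distribution is within $n^{-1/2}\log^Cn$, in total variation, of the distribution proportional to $\exp\sum_ib_{i\pi(i)}$.*

The exact Gumbel-max method uses $n!$ variables for this task. The corollary says that asymptotically $n^2$ suffice. For dense tables, on the other hand, the noise has to be logistic.

**Theorem 3.** *Let $b=0$. Replace $F$ by a distribution with a positive continuous density that is not logistic for any location and scale. Then, for some $K$, there is a sequence of $K$-tame margins along which the distance between the law of $Y$ and $\mu_0$ tends to one.*

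**Conventions.** We absorb $s_i+t_j$ into $b$, so that $p_e=F(b_e)$. We apply Section 2 with $b+\gamma c$ in place of $b$, and write $\mu^*=\mu_{b+(\gamma-1)c}$. Note that $V_v\asymp k$ and $c_e\asymp1/N$.

The constants $C,\kappa>0$ and those implied by $O$ and $\asymp$ depend only on $K$. The symbol $\Lambda$ denotes a power of $\log N$. Its exponent may change between occurrences and may depend on $K$ and on exponents fixed earlier. We write $X\prec x$ if for every $\alpha$ there is a $\Lambda$ such that

$$P(|X|>\Lambda x)\le\exp(-\log^\alpha N)$$

for large $N$. Such bounds are uniform in all other data. They are preserved by products, and by sums and maxima of polynomially many terms. Finally, $|\cdot|_1$ is the sum of the absolute entries, and a subscript $+$ denotes summation.

### 4.1 The Potential and the Tree

Let $\Gamma$ be a power of $\log N$, and let $\operatorname{osc}\phi=\max\phi-\min\phi$. We call $\phi$ *$\Gamma$-good* if one of the following holds:

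- (I) $\operatorname{osc}\phi\le\min(\Gamma/\sqrt k,\,1/\log N)$.
- (II) $k\le\Gamma$, and $F_{ij}\le(\Gamma/N)\min(1,F_{+j})$ for all cells.

The second condition is needed because potentials do not concentrate when the line sums are small.

**Lemma 2.** *Let $\phi$ be $\Gamma$-good.*

*(a) For $y\in\bar\Omega$ and $e\in v$, we have $F_e\le\Lambda\rho$, $D_i\asymp k$, $D_v(y)\asymp D_v(p)$, and*

$$\frac{F_e}{D_v(y)}\le\frac\Lambda N,\qquad\Big|\frac{F_e}{D_v(p)}-\frac{p_e}{V_v}\Big|\le\frac{\Lambda}{N\sqrt k}.$$

*(b) For $y\in\bar\Omega$, the entries of $H-I$ and $H^{-1}-I$ are $O(\Lambda/N)$, and $|\log\det H|\le\Lambda$.*

*(c) For $y,y'\in\Omega$, we have $|\log\det H(y)-\log\det H(y')|\le\Lambda|y-y'|_1/(Nk)$.*

**Lemma 3.** *For every $\alpha$ there is a power $\Gamma$ of $\log N$ such that the potential of Lemma 1 is $\Gamma$-good with probability at least $1-\exp(-\log^\alpha N)$.*

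Both lemmas are proved in the Appendix. They allow us to treat the arcs of $T$ as independent.

Given $Y$ and a good $\phi$, let each line choose an outgoing arc independently, with probabilities $A$ or $B$. By (5), the conditional probability of $(o,T)$ is $k/(D_o\det H)\le e^\Lambda$ times the probability that the lines other than $o$ choose the arcs of $T$. The expected number of chosen arcs entering any line is at most $\Lambda$. The inequalities of Chernoff and Hoeffding therefore give

$$\max_v\deg_T(v)\prec1,\qquad\sum_{e\in T}w_e-\sum_{ij}w_{ij}(A_{ij}+B_{ji})\prec\sqrt N, \tag{7}$$

for any functions $w_e$ of $(Y,\phi)$ with $|w_e|\le1$.

### 4.2 The Residuals

The first derivative of $\log g$ with respect to $b_e$, and minus the second, are

$$S_e=Y_e-F_e+1_{e\in T}(1-Y_e-F_e),\qquad J_e=(1+1_{e\in T})F_e(1-F_e).$$

Here $|S_e|\le1$, and the higher derivatives are bounded too. The density (3) is a product over cells, and it has total mass one and the same support for every $b$.

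We may therefore differentiate its total mass under the integral sign. Differentiating once in each of several cells shows that every nonempty product of distinct $S_e$ has mean zero. Differentiating twice within each of several rows, in a fixed direction $a$, shows the same for the variables

$$U_i=\Big(\sum_ja_{ij}S_{ij}\Big)^2-\sum_ja_{ij}^2J_{ij}. \tag{8}$$

The same holds for columns. This property can replace independence, by a commutative version of an inequality of Pisier (2000).

**Lemma 4.** *Suppose that every nonempty product of distinct members of a finite family $(X_l)$ has mean zero. Let $W=(\sum X_l^2)^{1/2}$. If $W\prec x$, and $W\le N^Cx$ always, then $\sum X_l\prec x$.*

*Proof.* Put $f=\sum X_l$ and let $s$ be even. The elementary symmetric polynomial $e_s(X)$ has mean zero, and

$$s!\,e_s(X)=\sum_{\pi\in S_s}\operatorname{sgn}(\pi)\prod_{\text{cycles }\zeta\text{ of }\pi}\ \sum_lX_l^{|\zeta|}.$$

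The identity permutation contributes $f^s$. At most $s^h$ permutations move exactly $h\ge2$ points, and each contributes at most $W^h|f|^{s-h}$ in absolute value. Hölder's inequality gives

$$\|f\|_s^s\le\sum_{h=2}^s(s\|W\|_s)^h\|f\|_s^{s-h},$$

which forces $\|f\|_s\le2s\|W\|_s$. For $s$ of order $\log^\alpha N$, the hypotheses give $\|W\|_s\le\Lambda x$. Markov's inequality completes the proof. ∎

### 4.3 Convergence

We first compare the algorithm with $\mu^*$ up to a factor $e^\Lambda$. This is enough to carry the concentration of the residuals over to $\mu^*$, which in turn sharpens the comparison.

Let $P_p$ be the law of independent Bernoulli variables with means $p_e$, and let $\xi=y-p$. Part (a) below is a bound of the kind used by Barvinok (2010).

**Lemma 5.** *(a) For $E\subset\Omega$, we have $\mu^*(E)\le e^{CN\log N}P_p(E)$.*

*(b) Fix a matrix $a$ with $|a_e|\le1$ and a function $f$ on $\Omega$ with $|f(y)-f(y')|\le|y-y'|_1$. There is a number $f_0$ such that, outside a set of $\mu^*$-probability $e^{-N\log^2N}$,*

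$$\sum_v\Big(\sum_{e\in v}a_e\xi_e\Big)^2\le\Lambda Nk,\qquad|f-f_0|\le\Lambda N\sqrt k.$$

*Proof.* (a) Use Lemma 1 with $\gamma=0$. The concave function $\log\ell$ is maximal at $0$, and $\tau\le N^N$. With probability at least $1/2$, all $|Z_e|\le N$, and then $\operatorname{osc}\phi\le CN^2$. Since $\sum_{y\in\Omega}e^{\langle b,y\rangle}\ell(0)=P_p(\Omega)$, we get

$$\tfrac12\le P_p(\Omega)\,N^N(CN^2)^N.$$

Now use $\mu_b=P_p(\cdot\mid\Omega)$ and the bound $|\langle c,y\rangle|\le CN$ on $\Omega$.

(b) Put $X_v=\min(2k,|\sum_{e\in v}a_e\xi_e|)$. The truncation has no effect on $\Omega$. Under $P_p$, Bernstein's inequality gives $P_p(X_v>x)\le2e^{-x^2/4k}$, so $E\exp(X_v^2/8k)\le3$. The rows are independent, and so are the columns. The first bound follows from Markov's inequality and (a).

For the second, extend $f$ to all binary matrices with the same Lipschitz constant. The Bernstein form of the bounded differences inequality (McDiarmid, 1998) gives

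$$P_p(|f-Ef|>x)\le2\exp\{-x^2/(2Nk+2x/3)\}.$$

Apply (a) again. ∎

Fix $\Gamma_0$ so that the set $\mathcal G$ of $\Gamma_0$-good potentials has probability at least $1-1/N$. For $\phi\in\mathcal G$, put

$$\epsilon_v=\sum_{e\in v}\frac{F_e\,\xi_e}{D_v(p)},\qquad\hat\epsilon_v=\sum_{e\in v}\frac{p_e\,\xi_e}{V_v}.$$

The line sums of $\xi$ vanish, so $D_v(y)=D_v(p)(1-\epsilon_v)$. Also $\sum_v\hat\epsilon_v=\langle c,\xi\rangle$. Equations (4) and (5) thus become $P(Y=y\mid\phi)\propto\mu^*(y)e^{R(y)}$, where

$$R=\underbrace{\log\det H}_{R_1}+\underbrace{\sum_v(\hat\epsilon_v-\epsilon_v)}_{R_2}+\underbrace{\sum_v\{\log(1-\epsilon_v)+\epsilon_v\}}_{R_3}.$$

Lemma 2 gives $|R|\le CN$ everywhere. By Lemmas 2(a) and 5(b), outside a set $E_0$ of $\mu^*$-probability $O(e^{-N\log^2N})$,

$$\sum_v(\epsilon_v^2+\hat\epsilon_v^2)\le\Lambda\rho,\qquad\sum_v(\epsilon_v-\hat\epsilon_v)^2\le\Lambda/N. \tag{9}$$

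Outside $E_0$ we therefore have $|R_2|\le\Lambda$, $|R_3|\le\Lambda\rho$ and $|R|\le\Lambda$. Consequently,

$$\mu^*(E)\le e^\Lambda P(Y\in E\mid\phi)+e^{-N}\qquad(E\subset\Omega,\ \phi\in\mathcal G).$$

For any event, there is a point of $\mathcal G$ at which its conditional probability is at most twice its probability. We obtain the following rule.

**Transfer.** *If $X(Y,\phi)\prec x$ under the algorithm, then for every $\alpha$ there are $\phi^0\in\mathcal G$ and $\Lambda$ such that $\mu^*(|X(\cdot,\phi^0)|>\Lambda x)\le\exp(-\log^\alpha N)$.*

We say that a function $f$ on $\Omega$ has *spread* $x$ if $f-\operatorname{median}(f)\prec x$ under $\mu^*$. To prove this, it suffices to find some center for each $\alpha$. When $|f|\le N^Cx$, the median can be replaced by the mean.

**Lemma 6.** *If $|a_e|\le1$, then $\langle a,y\rangle$ has spread $\sqrt{Nk}$.*

*Proof.* We have $\sum S_e^2\le N+\sum Y_e+\sum F_e\prec Nk$, so Lemma 4 gives $\langle a,S\rangle\prec\sqrt{Nk}$. By (7),

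$$\langle a,S\rangle-\langle a,Y-F\rangle-\sum_{ij}a_{ij}\{B_{ji}(1-F_{ij})-A_{ij}F_{ij}\}\prec\sqrt N. \tag{10}$$

Let $B^0_{ji}=F_{ij}/F_{+j}$. For good $\phi$ and any $y\in\bar\Omega$,

$$|B-B^0|_1\le2\sum_{ij}y_{ij}F_{ij}/F_{+j}\le\Lambda k. \tag{11}$$

Since $F_e\prec\rho$, the last sum in (10) differs from $\sum a_{ij}B^0_{ji}$ by a term $\prec k\le\sqrt{Nk}$. Thus $\langle a,Y\rangle$ differs from a function of $\phi$ alone by a term $\prec\sqrt{Nk}$. Apply Transfer. ∎

**Lemma 7.** *For $\phi\in\mathcal G$, the term $R_3$ has spread $N^{-1/2}$.*

*Proof.* If $k\le\sqrt N$, use $|R_3|\le\Lambda\rho$. Now let $k>\sqrt N$, so that good potentials satisfy (I).

We begin under the algorithm. Put $X_v=\sum_{e\in v}p_eS_e/V_v$. By (7), $\sum_{e\in v}S_e^2\prec k$, so Lemma 4 gives $X_v\prec\sqrt k/N\le N^{-1/2}$.

The corresponding variables (8) satisfy $U_v\prec1/N$. Lemma 4, applied to rows and columns separately, gives $\sum_vU_v\prec N^{-1/2}$. Replacing $J_e$ by $p_eq_e$ in this sum causes an error $\prec\rho/\sqrt k+1/N$. Hence $\sum_vX_v^2-s_0\prec N^{-1/2}$ for a nonrandom $s_0$.

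Let $\zeta_v(\phi)=\sum_{e\in v}p_e(F_e-p_e)/V_v$. For good $\phi$ we have $|\zeta_v|\le\Lambda N^{-1/2}$. By (7), $X_v-\hat\epsilon_v(Y)+\zeta_v(\phi)\prec1/N$. Therefore

$$\max_v|\hat\epsilon_v(Y)|\prec N^{-1/2},\qquad\sum_v\{\hat\epsilon_v(Y)-\zeta_v(\phi)\}^2-s_0\prec N^{-1/2}. \tag{12}$$

Apply Transfer to both statements. The cross term $\sum_v\zeta_v(\phi^0)\hat\epsilon_v(y)$ is linear in $y$, with coefficients $O(\Lambda N^{-3/2})$. By Lemma 6 it has spread $N^{-1/2}$. It follows that $\sum_v\hat\epsilon_v^2$ has spread $N^{-1/2}$.

Finally, return to the given $\phi$. Under $\mu^*$, (9) now gives $\max|\epsilon_v|\prec N^{-1/2}$ and $\sum\epsilon_v^2-\sum\hat\epsilon_v^2\prec N^{-1/2}$. Taylor's formula yields $R_3+\frac12\sum\hat\epsilon_v^2\prec N^{-1/2}$. ∎

**Lemma 8.** *For $\phi\in\mathcal G$, the term $R_1$ has spread $\omega$.*

The proof is in the Appendix.

*Proof of Theorem 1.* Fix $\phi\in\mathcal G$. The term $R_2$ is linear in $y$, with coefficients $O(\Lambda/(N\sqrt k))$, so it has spread $N^{-1/2}$ by Lemma 6. With Lemmas 7 and 8, this shows that $R$ has spread $\omega$.

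Let $R_0$ be its median. Recall that $|R|\le\Lambda$ outside $E_0$ and $|R|\le CN$ on $E_0$. Choose $\alpha$ so that $\log^\alpha N$ is much larger than this $\Lambda$ and than $\log N$. The exceptional sets then contribute $O(1/N)$ to $E_{\mu^*}|e^{R-R_0}-1|$. This expectation is therefore at most $\omega\log^CN$.

It follows that the conditional law of $Y$ is within $O(\omega\log^CN)$ of $\mu^*$. Averaging over $\phi$ adds at most $1/N$. ∎

### 4.4 The Distance without the Correction

*Proof of Theorem 2.* By Theorem 1, and because $\omega\le2\sqrt\rho$, we may replace $\nu_b$ by $\mu_{b-c}$.

The derivative of $\mu^*(y)$ with respect to $\gamma$ is $\mu^*(y)\{\langle c,y\rangle-E_{\mu^*}\langle c,y\rangle\}$. By Lemma 6, its $\ell^1$ norm is at most $\Lambda\sqrt\rho$. Integration over $\gamma$ gives the second assertion. For the first, it remains to consider sequences with $k>\sqrt N$ along which $\sigma$ converges.

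Let $h_{ij}=c_{ij}-s_i-t_j$ attain the minimum in (6), so that $\sum_{e\in v}p_eq_eh_e=0$ for every line. These equations express $s_i$ as an average of $c_{ij}-t_j$ with weights $\asymp1/N$. Hence $\operatorname{osc}s\le C/N+(1-\kappa)\operatorname{osc}t$, and the same holds with $s$ and $t$ exchanged. Since $h$ has weighted mean zero, $\max|h_e|\le C/N$.

Run the algorithm with $\gamma=1$. The density (3) still has mass one after its offsets are shifted by $\lambda h$. So, for each fixed $\lambda$,

$$E\exp\Big\{\lambda\langle h,S\rangle-\frac{\lambda^2}2\sum_eh_e^2J_e\Big\}=1+o(1).$$

The sum $\sum h_e^2J_e$ is bounded by $C$ and equals $\sigma^2+o_P(1)$. Thus $\langle h,S\rangle$ has bounded exponential moments of each order, and its moment generating function converges to that of $\mathcal N(0,\sigma^2)$.

We next use (10), with $a$ proportional to $Nh$, to show that $\langle h,S\rangle-\langle h,Y\rangle$ is a constant plus $o_P(1)$. There are two terms to consider.

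*The tree term* is

$$\sum_{ij}h_{ij}F_{ij}(1-F_{ij})\{(1-Y_{ij})/D_j-Y_{ij}/D_i\}.$$

Its summands have total absolute value $O(1)$. By (I) and (12), we may replace $F_e$ by $p_e$ and $D_v$ by $V_v$ at a cost $o_P(1)$. What remains is affine in $Y$ with coefficients $O(N^{-2})$. It is a constant plus $o_P(1)$ by Lemma 6 and Theorem 1.

*The potential term* is $f(\phi)=\sum h_eF_e$. Here $\mathcal G=\{\operatorname{osc}\phi\le\eta\}$ with $\eta=\Gamma_0/\sqrt k$, which is a convex set. Normalize $\phi$ by $\sum_v\phi_v=0$. On $\mathcal G$, the Hessian of $-\log\ell$ is at least $\kappa k$ times the identity. Also,

$$|\partial_vf|=\Big|\sum_{e\in v}h_e\{F_e(1-F_e)-p_eq_e\}\Big|\le C\rho\eta.$$

If a density on a convex set has negative log-Hessian at least $\beta I$, an $L$-Lipschitz function deviates from its mean by $\delta$ with probability at most $2e^{-\beta\delta^2/2L^2}$ (Ledoux, 2001). For $f$, under the density proportional to $\ell1_{\mathcal G}$, this bound is $2\exp(-\kappa\delta^2N/\Gamma_0^2)$.

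By (4), each $\tau(y,\cdot)$ varies over $\mathcal G$ by a factor at most $e^{CN\eta}$. Since $\eta=o(\Gamma_0^{-2})$, the function $f$ also concentrates under the true law of $\phi$.

Thus $\langle h,y\rangle$, suitably centered, is asymptotically $\mathcal N(0,\sigma^2)$ under $\nu_{b+c}$. By Theorem 1 the same holds under $\mu_b$.

Because $\sum c_e^2\le C$, the laws of $Z$ and $Z-c$ have bounded $\chi^2$ divergence in both directions. So $\nu_b$ and $\nu_{b+c}$ are mutually contiguous, and by Theorem 1 so are $\mu_{b-c}$ and $\mu_b$. On $\Omega$, $\log(\mu_{b-c}/\mu_b)$ equals $-\langle h,y\rangle$ plus a constant. Contiguity makes this sequence tight under $\mu_b$ and gives the exponential of every limit mean one (Le Cam's first lemma). The limit is therefore $\mathcal N(-\sigma^2/2,\sigma^2)$, and

$$d_{TV}(\mu_{b-c},\mu_b)=E_{\mu_b}(1-\mu_{b-c}/\mu_b)_+=2\Phi(\sigma/2)-1+o(1).\qquad∎$$

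### 4.5 Other Auxiliary Variables

*Proof of Corollary 1.* All rows of $p$ have the same sum. Hence $|s_i-s_{i'}|\le2K$, since otherwise one row would exceed another in every cell. The same holds for columns. The problem is therefore tame, with $\rho\asymp1/n$, and Theorem 2 gives the result for logistic variables.

By Lemmas 2 and 3, there is an $x$ with $e^x=\Lambda/n$ such that all $\theta_e<x$ with probability at least $1-1/N$. Let $Z'_e$ be minus a standard Gumbel variable. For $u\le x$, the ratio of its density $e^u\exp(-e^u)$ to the logistic density is $1+O(e^u)$.

The squared Hellinger distance between $\min(Z_e,x)$ and $\min(Z'_e,x)$ is thus $O(e^{3x})$. Summing over the $n^2$ cells, we can couple the two censored matrices to agree except with probability $\Lambda/\sqrt n$. If they agree and all $\theta_e<x$, the same pair $(Y,\phi)$ satisfies (2) for both. ∎

*Proof of Theorem 3.* Call the new distribution function $G$. The continuous function $\psi=F^{-1}\circ G$ is not affine, so $\psi(x)+\psi(x+2d)\ne2\psi(x+d)$ for some $x$ and $d$.

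Take $m=n=2l$, with four $l\times l$ blocks indexed by $s,t\in\{0,1\}$. Put $g_{st}=G(x+(s+t)d)$, and prescribe the margins of the matrix with block values $\lfloor lg_{st}\rfloor/l$.

By symmetry, $p$ is constant on blocks. Its values converge to $g_{st}+(-1)^{s+t}w\in(0,1)$, where $w$ is the unique number that makes their logits additive. The margins are therefore tame, and $w\ne0$ by the choice of $x$ and $d$. By Lemma 5(a) and Hoeffding's inequality, the block averages of a uniform matrix converge to these values.

The offsets $x+(s+t)d$ are additive, so including them does not change $Y$. Case 1 of the proof of Lemma 3 applies to $G$ with these offsets and gives $\operatorname{osc}\phi\to0$ in probability. By (2) and the law of large numbers, the block averages of $Y$ converge to $g_{st}$. The block averages thus separate the two distributions. ∎

## 5 Discussion

We have shown that the responses generated by matching all sums are, after one explicit correction, an asymptotically exact conditional sample. Because the result is in total variation, it applies to every test statistic at once.

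Several ingredients have precedents. Adjusting parameters until simulated data reproduce a sufficient statistic goes back to Engen and Lillegård (1997), and Lindqvist and Taraldsen (2005) explain why a weight is generally needed. Bondesson et al. (2006) compare Pareto and conditional Poisson sampling, which is the case of a single sum. The closest precedent for Lemma 1 is Mordant (2026), who uses a randomly rooted shortest-path potential and its tree factor to prove a central limit theorem for the cost of a random assignment. With identically distributed costs, the optimal permutation there is uniform by symmetry. Our contribution is the asymptotic law of the optimizer when no such symmetry is available.

Algorithm 1 is a perturb-and-MAP method (Papandreou & Yuille, 2011). Hazan, Maji and Jaakkola (2013) obtain Gibbs samples from such perturbations by replicating variables or by solving many optimization problems. Mena, Belanger, Linderman and Snoek (2018) use Gumbel matching as a heuristic substitute for (1). To our knowledge, a single optimization with one variable per cell was not known to be asymptotically exact, for tables or for permutations.

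Other samplers have different strengths. Sparse uniform tables can be generated exactly by switchings (Arman, Gao & Wormald, 2021). The swap chain and the Snake chain mix in polynomial time for all margins (Fu, Qin & Wang, 2026; Nie, Wang & Zhang, 2026), and Jerrum, Sinclair and Vigoda (2004) handle arbitrarily weighted permutations. These methods can reach any desired accuracy. Algorithm 1 needs no burn-in, but it requires tameness and its error decreases only with the size of the table. We have not optimized the logarithms or shown that the rate $\omega$ is sharp.

The most useful extension would allow far more students than items. The quadratic term $R_3$ can then grow with $m/n$, and we do not know how unequal the dimensions may be before a second correction is needed.

## References

Arman, A., Gao, P., & Wormald, N. (2021). Fast uniform generation of random graphs with given degree sequences. *Random Structures & Algorithms, 59*, 291–314.

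Barvinok, A. (2010). On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Advances in Mathematics, 224*, 316–339.

Barvinok, A., & Hartigan, J. (2013). The number of graphs and a random graph with a given degree sequence. *Random Structures & Algorithms, 42*, 301–348.

Bechger, T., Maris, G., & Marsman, M. (2018). An asymptotically efficient Metropolis-Hastings sampler for Bayesian inference in large-scale educational measurement. arXiv:1808.03947.

Besag, J., & Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika, 76*, 633–642.

Bondesson, L., Traat, I., & Lundqvist, A. (2006). Pareto sampling versus Sampford and conditional Poisson sampling. *Scandinavian Journal of Statistics, 33*, 699–720.

Engen, S., & Lillegård, M. (1997). Stochastic simulations conditioned on sufficient statistics. *Biometrika, 84*, 235–240.

Fu, W., Qin, Q., & Wang, G. (2026). Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

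Hazan, T., Maji, S., & Jaakkola, T. (2013). On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. arXiv:1309.7598.

Jerrum, M., Sinclair, A., & Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM, 51*, 671–697.

Ledoux, M. (2001). *The concentration of measure phenomenon.* American Mathematical Society.

Lindqvist, B., & Taraldsen, G. (2005). Monte Carlo conditioning on a sufficient statistic. *Biometrika, 92*, 451–464.

Marsman, M., Maris, G., Bechger, T., & Glas, C. (2015). Bayesian inference for low-rank Ising networks. *Scientific Reports, 5*, 9050.

McDiarmid, C. (1998). Concentration. In *Probabilistic methods for algorithmic discrete mathematics* (pp. 195–248). Springer.

Mena, G., Belanger, D., Linderman, S., & Snoek, J. (2018). Learning latent permutations with Gumbel-Sinkhorn networks. arXiv:1802.08665.

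Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.

Nie, Z., Wang, G., & Zhang, P. (2026). The Snake algorithm: A rejection-free sampler for binary matrices with fixed margins. arXiv:2608.17531.

Papandreou, G., & Yuille, A. (2011). Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. *Proceedings of ICCV*, 193–200.

Pisier, G. (2000). An inequality for $p$-orthogonal sums in non-commutative $L_p$. *Illinois Journal of Mathematics, 44*, 901–923.

Rosén, B. (1997). On sampling with probability proportional to size. *Journal of Statistical Planning and Inference, 62*, 159–191.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS, 81*, 73–205.

## 6 Appendix

### 6.1 Proof of Lemma 2

**Part (a).** Under (I), let $\eta=\operatorname{osc}\phi+1/N$. Both $F_e/p_e$ and $(1-F_e)/q_e$ are $1+O(\eta)$. Hence $D_i\asymp r_i\asymp k$, $D_j\asymp\rho(m-r_j)\asymp k$, and $D_v(p)=V_v(1+O(\eta))$. These estimates give all the claims.

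Under (II),

$$D_i=r_i(1+O(\Lambda/N)),\qquad D_j=F_{+j}(1+O(\Lambda/N)). \tag{13}$$

The claims follow because $1\le k\le\Gamma$.

**Part (b).** The entries of $B$, and hence those of $AB$, are at most $\Lambda/N$. Also $z_i\asymp1/N$. So $W=I-H$ has entries $O(\Lambda/N)$. In view of the identity

$$H^{-1}=I+W+WH^{-1}W, \tag{14}$$

the claim about the entries of $H^{-1}$ follows from a bound on its operator norm on either $\ell^2$ or $\ell^\infty$.

Under (I), let $L$ be the directed Laplacian with weight $y_e(1-F_e)$ on $i\to j$ and weight $(1-y_e)F_e$ on $j\to i$. Form $L'$ by adding $k/m$ to each entry indexed by two rows. When $F_e=p_e$, incoming and outgoing weights agree at every line. In that case,

$$x^\top L'x=\frac12\sum_{ij}\{y_{ij}q_{ij}+(1-y_{ij})p_{ij}\}(x_i-x_j)^2+\frac km\Big(\sum_ix_i\Big)^2\ge\kappa k\|x\|_2^2,$$

because the term in braces is at least $\rho/K$.

Restoring the actual $F_e$ changes $L'$ by a matrix with absolute row and column sums $O(\eta k)=o(k)$. Hence $\|L'^{-1}\|\le C/k$. The Schur complement of $L'$ on the rows is $\operatorname{diag}(D_i)H$, so $\|H^{-1}\|\le C$.

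Under (II), we have $F_{ij}/F_{+j}\asymp u_i$, where $u_i=e^{\phi_i}/\sum_{i'}e^{\phi_{i'}}\le\Lambda/N$. Any two rows of $B$ therefore overlap:

$$\sum_i\min(B_{ji},B_{j'i})\ge\kappa\sum_i(1-y_{ij}-y_{ij'})u_i\ge\kappa/2.$$

So $AB$ contracts oscillations by a factor $1-\kappa/2$.

Suppose that $Hx=w$. Multiplying by a stationary distribution of $AB$ gives $|\mathbf 1^\top x|\le CN\|w\|_\infty$. It follows that $\|(I-AB)x\|_\infty$ and $\operatorname{osc}x$ are $O(\|w\|_\infty)$. Together with the bound on $\mathbf 1^\top x$, this gives $\|x\|_\infty\le C\|w\|_\infty$.

For the determinant, we use

$$\log|\det(I+X)|\le\operatorname{tr}X+\tfrac12\|X\|_F^2,$$

which follows by applying $\log x\le x-1$ to the squared singular values of $I+X$. Taking $I+X=H$ and $I+X=H^{-1}$ gives $|\log\det H|\le\Lambda$. The determinant is positive, since it is nonzero and the cofactors $d_o$ are nonnegative.

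**Part (c).** Let $H$ and $H'$ be any two matrices satisfying the entry bounds of (b), and let $\Delta=H'-H$. Then $\|H^{-1}\Delta\|_F^2\le(\Lambda/N)|\Delta|_1$. Apply the determinant inequality to $X=H^{-1}\Delta$, and then exchange $H$ and $H'$. This gives

$$\big|\log|\det H'|-\log|\det H|-\operatorname{tr}\Delta\big|\le(\Lambda/N)|\Delta|_1. \tag{15}$$

Now take $H=H(y)$, $H'=H(y')$ and $d=|y-y'|_1$. Part (a) and the identity $D_i=r_i-\sum_jy_{ij}F_{ij}$ give

$$|A-A'|_1\le Cd/k,\qquad|B-B'|_1\le\Lambda d/N,\qquad|z-z'|_1\le\Lambda d/N^2. \tag{16}$$

These three bounds hold throughout $\bar\Omega$. Since $B$ is stochastic and the column sums of $A'$ are $O(1)$, we get $|\Delta|_1\le\Lambda d/k$. For binary $y$ we have $\operatorname{tr}AB=0$, so $|\operatorname{tr}\Delta|\le\Lambda d/N^2$. Now (15) proves (c). ∎

### 6.2 Proof of Lemma 3

Let $\lambda=\log^\alpha N$, where we may assume $\alpha\ge2$.

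**Case 1: $k\ge\lambda^6$.** We use an expansion argument of the kind that Talagrand (1995) used for random assignment. Put $W_e=Z_e-b_e-\gamma c_e$, $X_e=1_{W_e\le0}$ and $\delta=\lambda/\sqrt k$. Besides independence, only two facts about the noise are needed:

- The expected line sums of $X$ are $r_v+O(1)$.
- Each of the intervals $(0,\delta)$ and $(-\delta,0)$ contains $W_e$ with probability at least $\kappa\delta\rho$.

Regard $Y_{ij}-X_{ij}$ as a flow from $i$ to $j$. By (2), it runs only from higher to lower potential. By Bernstein's inequality, except with probability $e^{-2\lambda}$, the net flow at every line is at most $d=C\sqrt{k\lambda}$ in absolute value.

For disjoint sets $U,U'$ of lines, put $s=\min(|U|,|U'|)$. Let $M(U,U')$ count the cells with $i\in U$, $j\in U'$ and $W_e\in(0,\delta)$, together with those with $j\in U$, $i\in U'$ and $W_e\in(-\delta,0)$.

Consider a *level pair* $U=\{\phi\ge x\}$, $U'=\{\phi\le x-\delta\}$. Each counted cell carries a unit of flow from $U$ to $U'$. No flow enters $U$ or leaves $U'$. Hence $M(U,U')\le ds$.

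Call a pair *narrow* if $s\ge1$ and at most $s/(4K)$ lines lie outside both sets. There are at most $N^{3s}$ narrow pairs for each $s$. A set of $s\le N/2$ lines is joined to its complement by at least $sN/(2K)$ cells, because the complete bipartite graph has Laplacian gap $\min(m,n)$. A narrow pair is thus joined by at least $sN/(4K)$ cells, and $EM(U,U')\ge\kappa s\lambda\sqrt k$.

Chernoff's inequality and a union bound show that, except with probability $e^{-2\lambda}$, every narrow pair has $M>ds$. Outside the two exceptional events, no level pair is narrow.

Consequently, lowering $x$ by $\delta$ multiplies the size of a nonempty set $\{\phi\ge x\}$ by at least $1+1/(4K)$, as long as $x-\delta$ is at least the median of $\phi$. The same argument applies from below. Thus

$$\operatorname{osc}\phi\le C\delta\log N\le\lambda^2/\sqrt k\le1/\log N,$$

which is (I) with $\Gamma=\lambda^2$.

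**Case 2: $k<\lambda^6$.** Consider the probability densities $\pi\propto\ell$ and $\pi^+\propto\ell\prod_jF_{+j}$. They exist because $\ell=\prod_{ij}e^{p_{ij}(\phi_i-\phi_j)}/(1+e^{\theta_{ij}})$ decays exponentially in $\operatorname{osc}\phi$.

Given the row potentials, $\ell$ factors over the columns, and $\partial_j\log\ell=F_{+j}-r_j$. Integrating over $\phi_j$ therefore replaces $F_{+j}$ by $r_j$. So the row potentials have the same law under $\pi$ and $\pi^+$.

If a fixed translation multiplies a probability density by at least $e^x$ throughout an event, that event has probability at most $e^{-x}$. We use the following translations.

- Lowering the logits of a line $v$ by one multiplies $\ell$ by at least $\exp(\frac12\sum_{e\in v}F_e-r_v)$. If $v$ is a column, it multiplies $\prod_jF_{+j}$ by at least $e^{-1}$.
- Raising all logits by one multiplies $\ell$ by at least $\exp(N/2-2F_{++})$, since $\sum_ir_i\ge N/2$.

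Let $x\ge\lambda^7$ be a power of $\log N$. Except with $\pi$-probability $e^{-x/3}$, all line sums of $(F_e)$ are at most $x$ and $F_{++}\ge N/8$.

On this event, fix a cell $(i,j)$. At most $N/(32x)$ columns $j'$ have $F_{ij'}>32x^2/N$, and at most that many rows $i'$ have $F_{i'j}>32x^2/N$. These lines carry mass at most $N/16$. Some cell $(i',j')$ outside them therefore has $F_{i'j'}\ge1/(16N)$.

Since $\theta_{ij}+\theta_{i'j'}-\theta_{ij'}-\theta_{i'j}=O(1)$, we conclude that $e^{\theta_{ij}}\le Cx^4/N$ for every cell. As $e^{\theta_{ij}}\asymp\rho e^{\phi_i-\phi_j}$ and $\sum_ee^{\theta_e}\ge N/8$, it follows that

$$\max_ie^{\phi_i}\Big/\sum_ie^{\phi_i}\le Cx^4/N. \tag{17}$$

Statement (17) involves only the row potentials, so it has the same probability under $\pi^+$. Also, except with $\pi^+$-probability $e^{-x/3}$, all $F_{+j}\le x$. When both statements hold, $w=\sum_ie^{\theta_{ij}}$ satisfies

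$$x\ge F_{+j}\ge w/(1+Cx^4w/N).$$

Hence $w\le2x$ and $F_{+j}\ge w/2$. Since $F_{ij}\le Cx^4w/N$, we have shown that

$$\pi^+\{\text{(II) fails with }\Gamma=x^6\}\le e^{-x/4}. \tag{18}$$

By Lemma 1, the density of $\phi$ relative to $\pi^+$ is proportional to a fixed weighted average, over $y\in\Omega$, of

$$\tau(y,\phi)\Big/\Big(\prod_ir_i\prod_jF_{+j}\Big).$$

This ratio never exceeds one, because $\tau\le\max_o\prod_{v\ne o}D_v$ and $r_o\ge1$. Where (II) holds with $\Gamma=\lambda^{42}$, it is at least $e^{-\Lambda_1}$ for some power $\Lambda_1$ of $\log N$, by (5), (13) and Lemma 2(b).

By (18) with $x=\lambda^7$, the law of $\phi$ is therefore at most $2e^{\Lambda_1}\pi^+$. A second use of (18), with $x\ge\lambda^7+8(\Lambda_1+\lambda)$, completes the proof. ∎

### 6.3 Proof of Lemma 8

Lemmas 2(c) and 5(b) give spread $k^{-1/2}$. It remains to prove spread $\rho+N^{-1/2}$. All probabilities below refer to $\mu^*$.

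Let $\bar y=E_{\mu^*}y$ and $\bar H=H(\bar y)$. With $B^0$ as in (11), define

$$\Xi_{ij}=(y_{ij}-\bar y_{ij})/r_i,\qquad Q=B^0\bar H^{-1},\qquad M=Q\Xi,\qquad H^0=\bar H-\Xi B^0.$$

The absolute row and column sums of $\Xi$ are $O(1)$. The nonrandom matrix $Q$ has entries $O(\Lambda/N)$, and so does $M$.

Each entry of $Q\Xi Q$ is a centered linear statistic with coefficients $O(\Lambda/(N^2k))$. By Lemma 6 these entries are $\prec N^{-3/2}$, and hence so are the entries of $M^2=(Q\Xi Q)\Xi$. Lemma 6 also applies to $\operatorname{tr}M$ and $\operatorname{tr}(\Xi B^0)$. Together these bounds give

$$\operatorname{tr}M,\quad\operatorname{tr}(\Xi B^0),\quad\operatorname{tr}M^2,\quad\|M^2\|_F\ \prec\ N^{-1/2}.$$

For $l\ge3$ we have $|\operatorname{tr}M^l|\le\Lambda\|M^2\|_F^{\lfloor l/2\rfloor}$. Thus, on the event $\|M^2\|_F\le1/2$, whose complement is negligible,

$$\log\frac{\det H^0}{\det\bar H}=\log\det(I-M)=-\sum_{l\ge1}\frac{\operatorname{tr}M^l}{l}\prec N^{-1/2}. \tag{19}$$

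On the same event, the matrix

$$(H^0)^{-1}=\bar H^{-1}+\bar H^{-1}\Xi(I+M)(I-M^2)^{-1}Q$$

has norm at most $\Lambda$. By (14), $H^0$ satisfies the entry bounds of Lemma 2(b). We may therefore compare it with $H(y)$ using (15).

Put $A^0_{ij}=y_{ij}/r_i$. Since $F_e\le\Lambda\rho$, we have $|A-A^0|_1\le\Lambda k$. With (11), this gives $|AB-A^0B^0|_1\le\Lambda k$, both at $y$ and at $\bar y$. By (16), $|z(y)-z(\bar y)|_1\le\Lambda\rho$. Hence $\Delta=H(y)-H^0$ satisfies $|\Delta|_1\le\Lambda k$.

Finally, $\operatorname{tr}AB=0$ at the binary matrix $y$, so

$$\operatorname{tr}\Delta=m+\mathbf 1^\top z(y)-\operatorname{tr}\bar H+\operatorname{tr}(\Xi B^0),$$

which has spread $\rho+N^{-1/2}$. By (15) and (19), $\log\det H(y)$ has this spread too. ∎
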